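# Noise-Resilient Extended Dynamic Mode Decomposition without Exact Invariance: Divergence and Collapse in the Small-Noise Limit

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Noise-resilient extended dynamic mode decomposition (NREDMD) estimates a Koopman matrix by weighting each noisy snapshot with its own inverse covariance. It is consistent when the dictionary spans an invariant subspace. We show that approximate invariance is not enough. Our results concern monomial dictionaries and generic snapshots, meaning snapshots that lie on no algebraic hypersurface of a certain fixed degree. Take the monomials of degree at most $k$ in $n\ge2$ variables. If $k\ge3$ and $(n,k)$ is not one of four listed pairs, every NREDMD solution diverges as the noise level $\sigma$ tends to zero, at least as fast as $\sigma^{2-k}$ when $n\ge k$. If $k$ is even, every invertible limit of solutions is the Koopman matrix of a linear system. For a generic perturbation of size $\eta$ of an invertible linear system, with $k=4$ and $n\ge4$, accuracy gives way to divergence at $\eta\asymp\sqrt\sigma$. On small perturbations of invertible linear systems, the closed-form variant that pools the covariances stays within $O(\eta+\sigma)$ of the unperturbed Koopman matrix.**

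## I. INTRODUCTION

Extended dynamic mode decomposition (EDMD) fits a linear model to nonlinear functions of the state. When the states are measured with noise, the lifted snapshots acquire errors whose means and covariances vary from one snapshot to the next. Haseli and Cortés [1] proposed to subtract the means and to weight each snapshot by its inverse covariance. Their method, NREDMD, is consistent if the span of the dictionary is invariant under the Koopman operator [1, Theorem 4.6].

A dictionary chosen in advance is rarely invariant for a nonlinear system. One might expect NREDMD to remain accurate when the dictionary is nearly invariant and the sensors are precise. This paper shows that, for standard dictionaries, making the sensors more precise eventually destroys the estimate.

*Literature Review.* EDMD was introduced in [2], and its convergence without noise or invariance is studied in [3]. Total least squares (TLS) is used to correct for sensor noise in [4], [5]. NREDMD builds on element-wise weighted TLS [6], [7]. That estimator is consistent [6] and asymptotically normal [8] when the noise-free data satisfy an exact linear relation. Its underlying weighted low-rank problem is NP-hard [9]. Snapshot-dependent weights for lifted data also appear in computer vision [10].

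Two earlier observations are closest to ours. Orthogonal regression can overcorrect when the linear relation is inexact [11], and TLS can fail to have a solution on special, nongeneric data [12], [13]. The failure studied here occurs for generic data, including data arbitrarily close to an exact and well-conditioned relation. We use two classical geometric facts: the description of the osculating spaces of a Veronese variety (see, e.g., [14]), and the description of their intersections by polar forms [15].

*Statement of Contributions:* All results assume snapshots in algebraic general position (Assumption 3.1), and their constants do not depend on the number of snapshots.¹

First, we give a counting criterion on a monomial dictionary under which every NREDMD solution has norm at least a negative power of $\sigma$. The criterion covers the dictionaries of total degree $k\ge3$ in $n\ge2$ variables, except for
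$$(n,k)\in\{(2,3),(2,4),(2,6),(3,4)\}.\tag{1}$$
It also covers every tensor-product dictionary with $n\ge4$.

Second, for even total degree and $n\ge2$, we prove that every invertible small-noise limit represents a linear system. Thus, among total-degree dictionaries with $n,k\ge2$, only the planar cubic one can possibly yield an invertible nonlinear limit. This happens to be the dictionary of the nonlinear example in [1].

Third, near an invertible linear system, we find the order of the largest perturbation that NREDMD tolerates for $k=4$ and $n\ge4$. We also show that the closed-form variant in [1] is stable there, so the two methods can be arbitrarily far apart.

¹ Lifted vectors are rows. We write $|\cdot|$ for the Euclidean norm, also on exterior powers, and $\|\cdot\|$ for the operator norm. For a multi-index, $|\alpha|=\sum_j\alpha_j$. For a polynomial, $|P|_{\rm c}$ is the Euclidean norm of its coefficients. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants whose dependence is specified in Section III.

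## II. PRELIMINARIES

### A. Monomial Dictionaries

Let $\Lambda\subset\mathbb Z_{\ge0}^n$ be a finite, downward closed set containing the unit vectors. Define
$$D(x)=(x^\alpha)_{\alpha\in\Lambda\setminus\{0\}},\qquad N_d=|\Lambda|-1,\qquad k=\max_{\alpha\in\Lambda}|\alpha|.$$
The *total-degree* dictionary has $\Lambda=\{|\alpha|\le k\}$. The *tensor-product* dictionary has $\Lambda=\{0,\dots,\kappa\}^n$. We omit the constant function so that covariances are invertible, as [1, Assumption 4.3] requires. Remark 4.7 restores it.

For the total-degree dictionary, each linear system $x^+=Ax$ has a unique Koopman matrix $K_A$, defined by $D(Ax)=D(x)K_A$.

### B. Noise-Resilient Extended Dynamic Mode Decomposition

Let $(x_i,y_i)$, $i=1,\dots,N$, be snapshots of a system $y=T(x)$. We observe
$$\tilde x_i=x_i+\sigma\xi_i,\qquad \tilde y_i=y_i+\sigma\xi_i',\qquad 0<\sigma\le1.$$
The $\xi_i,\xi_i'$ are independent copies of a random vector $\xi$ with finite moments of order $2k$ and $\Sigma=\operatorname{Cov}[D(\xi)]\succ0$. Standard Gaussian noise is an example. Put
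$$z_i=[D(x_i),D(y_i)],\qquad \nu_i=[D(\tilde x_i),D(\tilde y_i)]-\mathbb E[D(\tilde x_i),D(\tilde y_i)].$$
The bias-corrected snapshot is $z_i+\nu_i$, and its covariance is $C_i=\operatorname{blkdiag}(C_i^X,C_i^Y)$.

Let $|w|_i^2=wC_i^{-1}w^T$, with associated distance $\operatorname{dist}_i$. Let $L_K=\{[u,uK]:u\in\mathbb R^{N_d}\}$. After minimization over the corrections and division by $N$, the NREDMD problem [1, (10)] is
$$\underset{K}{\text{minimize}}\quad \hat J(K)=\frac1N\sum_{i=1}^N\operatorname{dist}_i(z_i+\nu_i,L_K)^2.\tag{2}$$
The *pooled* problem [1, (12)] replaces each $C_i$ by $N^{-1}\sum_jC_j$. It reduces to standard TLS.

Since the infimum need not be attained, we call $K$ a *solution* whenever $\hat J(K)\le2\inf\hat J+1$. We use the same convention for the pooled problem. Solutions always exist and include all global minimizers.

## III. PROBLEM STATEMENT

We want to determine how the solutions of (2) behave for small $\sigma$ when the dictionary is not invariant. Write
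$$y_i=Ax_i+\eta v_i,\qquad 0<\eta\le1.$$
The choice $A=0$, $\eta=1$ describes an arbitrary system. Small $\eta$ describes a nearly linear one.

*Assumption 3.1: (Generic Snapshots):* There are $R,\gamma>0$ such that $|x_i|,|v_i|\le R$ and
$$\frac1N\sum_{i=1}^NP(x_i,v_i)^2\ge\gamma|P|_{\rm c}^2$$
for every polynomial $P$ of degree at most $3k|\Lambda|$.

*Assumption 3.2: (Typical Noise):* $N^{-1}\sum_i|\nu_i|_i^2\le E^2$ for a constant $E$.

Both assumptions are in force from now on, and all arguments are deterministic under them. Constants may depend on $\Lambda$, the law of $\xi$, $A$, $R$, $\gamma$ and $E$. They do not depend on $N$, $\sigma$, $\eta$ or $K$.

*Remark 3.3: (Validity of the Assumptions):* Lemma 4.1 shows that the variables $|\nu_i|_i^2$ are i.i.d. with mean $2N_d$ and do not depend on $\sigma$. Hence Assumption 3.2 holds for all $\sigma$ at once with probability at least $1-2N_d/E^2$. If $E^2>2N_d$, it holds almost surely for all large $N$.

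Once $N$ reaches the dimension of the polynomial space in Assumption 3.1, that assumption holds with some $R,\gamma$ for every configuration outside a proper algebraic subset.

For a dynamical example, let the $x_i$ be i.i.d. with a density of bounded support, and let $v_i=g(x_i)$. Suppose $g$ is real analytic on $\mathbb R^n$ and its graph lies in no algebraic hypersurface. Then $\mathbb E[P(x,g(x))^2]>0$ for every $P\ne0$. By the law of large numbers, Assumption 3.1 holds almost surely for all large $N$, with fixed $R,\gamma$. One such system is
$$T(x)=Ax+\eta(\sin x_1,\dots,\sin x_n),\tag{3}$$
where the subscripts denote coordinates. Indeed, if $P(x,\sin x)\equiv0$, then $P(\cdot,\sin x)$ vanishes on $x+2\pi\mathbb Z^n$ for every $x$, which forces $P=0$.

With Gaussian noise and any fixed $\sigma$, these examples satisfy Assumptions 4.2–4.5 of [1]. Exact invariance is the only hypothesis of [1, Theorem 4.6] that they lack. □

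## IV. DIVERGENCE OF NREDMD

The weights make corrections along low-order derivatives of the dictionary much cheaper than corrections along high-order derivatives. We show that low-order corrections can erase half of the dictionary, which makes the data rank deficient without fitting the dynamics. We then show that a matrix of moderate norm needs corrections of higher order.

### A. Geometry of the Weights

Let $\Psi(x)=[1,D(x)]$, and identify $w\in\mathbb R^{N_d}$ with $[0,w]$. Define
$$e_\alpha(x)=\frac{\partial^\alpha\Psi(x)}{\alpha!},\qquad O_x^q=\operatorname{span}\{e_\alpha(x):\alpha\in\Lambda,\ |\alpha|\le q\}.$$
Thus $O_x^q$ is the osculating space of order $q$. Since $\Lambda$ is downward closed, $e_\alpha=0$ for $\alpha\notin\Lambda$. The matrix $B(x)$ with rows $e_\alpha(x)$, $\alpha\in\Lambda$, is unit triangular. Taylor's formula reads $\Psi(x+h)=\Psi(h)B(x)$.

*Lemma 4.1: (Cost of a Correction):* Let $C=\operatorname{Cov}[D(x+\sigma\xi)]$ and $w=\sum_{\alpha\ne0}w_\alpha e_\alpha(x)$. Then
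$$wC^{-1}w^T\asymp\sum_{\alpha\ne0}\sigma^{-2|\alpha|}w_\alpha^2.\tag{4}$$
Moreover, $|\nu_i|_i^2$ is a fixed function of $(\xi_i,\xi_i')$ with mean $2N_d$.

*Proof.* Let $B_0$ be $B(x)$ without the row and column indexed by $0$, and let $H=\operatorname{diag}(\sigma^{|\alpha|})_{\alpha\ne0}$. Then
$$D(x+\sigma\xi)-D(x)=D(\xi)HB_0,\qquad C=B_0^TH\Sigma HB_0.$$
Since $w=(w_\alpha)B_0$ and $\Sigma\succ0$, (4) follows. The same factorization shows that the first block of $\nu_i$ contributes
$$(D(\xi_i)-\mathbb ED(\xi))\,\Sigma^{-1}(D(\xi_i)-\mathbb ED(\xi))^T$$
to $|\nu_i|_i^2$. This has mean $N_d$. The second block is treated identically. □

Define the cost of the exact snapshots by
$$j_i(K)=\operatorname{dist}_i(z_i,L_K)^2,\qquad J(K)=\frac1N\sum_ij_i(K).$$
The triangle inequality gives $|\hat J(K)^{1/2}-J(K)^{1/2}|\le E$ for all $K$. Therefore every solution satisfies
$$J(K)^{1/2}\lesssim1+\inf_{K'}J(K')^{1/2}.\tag{5}$$

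### B. An Upper Bound on the Optimal Cost

Call an integer $m\ge1$ *admissible* if some polynomial $\pi$ of degree at most $m$ satisfies $\pi(0)=1$ and vanishes on at least half of $\Lambda\setminus\{0\}$.

*Lemma 4.2: (Erasing Half of the Dictionary):* If $m$ is admissible, then $\inf_KJ(K)\lesssim\sigma^{-2m}$.

*Proof.* Monomials are eigenfunctions of the operators $x_j\partial_j$. Hence, for some constants $c_\beta$,
$$(\pi(\alpha)x^\alpha)_{\alpha\in\Lambda}=\pi(x_1\partial_1,\dots,x_n\partial_n)\Psi(x)=\Psi(x)+\sum_{1\le|\beta|\le m}c_\beta x^\beta e_\beta(x).$$
Apply this correction at both states of every snapshot. By (4), it costs $O(\sigma^{-2m})$ per snapshot. The corrected rows all vanish on a common set of at least $N_d$ of their $2N_d$ coordinates. They therefore lie in one subspace $L$ of dimension $N_d$.

The graphs $L_K$ are dense among subspaces of that dimension, and distances depend continuously on the subspace. Letting $L_K\to L$ proves the claim. □

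### C. A Lower Bound for Every Matrix

We use two counts associated with the dictionary:
$$d_p=\#\{\alpha\in\Lambda:|\alpha|\le p\},\qquad s_q=\min_{\beta\in\Lambda,\ |\beta|\le q}\#\{\alpha\in\mathbb Z_{\ge0}^n:\alpha+\beta\in\Lambda\}.$$

*Lemma 4.3: (Subspaces Meeting All Osculating Spaces):* Let $W$ be a subspace with $W\cap O_v^q\ne\{0\}$ for all $v$ in a nonempty open set. Then there are a polynomial map $w(v)\in W\cap O_v^q$ and $\beta\in\Lambda$ with $|\beta|\le q$ such that, for generic $v$, the vectors
$$\partial^\alpha w(v),\qquad \alpha+\beta\in\Lambda,$$
are linearly independent elements of $W$. In particular, $\dim W\ge s_q$.

*Proof.* The condition $\sum_{|\beta|\le q}c_\beta e_\beta(v)\in W$, with $\beta\in\Lambda$, is a homogeneous linear system whose coefficients are polynomials in $v$. It has a nonzero solution on an open set, so it has one over the field $\mathbb R(v)$. Clearing denominators gives polynomials $c_\beta$, not all zero, with
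$$w(v)=\sum_{|\beta|\le q}c_\beta(v)e_\beta(v)\in W\quad\text{for all }v.$$
All derivatives of $w$ also lie in $W$.

Let $\beta$ be the lexicographically largest index with $c_\beta\ne0$, and choose $v$ with $c_\beta(v)\ne0$. By the Leibniz rule, $\partial^\alpha w(v)$ is a nonzero multiple of $e_{\alpha+\beta}(v)$ plus a combination of basis vectors with lexicographically smaller indices. This proves the independence. □

To keep track of $\eta$, define
$$\bar K=\operatorname{blkdiag}(1,K),\qquad Z_x=B(-Ax)\operatorname{diag}(\eta^{-|\alpha|})_{\alpha\in\Lambda}.$$
Then $\Psi(Ax+\eta v)Z_x=\Psi(v)$. Differentiating in $v$ gives
$$e_\alpha(Ax+\eta v)Z_x=\eta^{-|\alpha|}e_\alpha(v).$$
Also, $\|Z_x\|\lesssim\eta^{-k}$ for $|x|\le R$. Given $p,q\ge0$, put
$$W_x=\operatorname{span}\{e_\alpha(x)\bar KZ_x:|\alpha|\le p\},\qquad \Omega(v)=\bigwedge_{\alpha\in\Lambda,\ |\alpha|\le q}e_\alpha(v).$$

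*Lemma 4.4: (Small Cost Forces a Near Intersection):* Let $\sigma\le\eta$, and let $\omega$ be the exterior product of a basis of $W_{x_i}$. Then
$$|\omega\wedge\Omega(v_i)|\lesssim|\omega|\,\rho\,j_i(K)^{1/2},\qquad \rho=\Big(\frac\sigma\eta\Big)^{q+1}+\|K\|\frac{\sigma^{p+1}}{\eta^k}.\tag{6}$$

*Proof.* We drop the index $i$ from the points. By (4), there are coefficients with $|w_\alpha|,|w'_\alpha|\lesssim\sigma^{|\alpha|}j_i(K)^{1/2}$ and
$$\Psi(y)+\sum_{\alpha\ne0}w'_\alpha e_\alpha(y)=\Big(\Psi(x)+\sum_{\alpha\ne0}w_\alpha e_\alpha(x)\Big)\bar K.$$
Multiply by $Z_x$ and consider
$$h=\Psi(v)+\sum_{1\le|\alpha|\le q}w'_\alpha\eta^{-|\alpha|}e_\alpha(v)\in O_v^q.$$
Its first coordinate is $1$, so $|h|\ge1$. It differs from an element of $W_x$ by
$$\sum_{|\alpha|>p}w_\alpha e_\alpha(x)\bar KZ_x-\sum_{|\alpha|>q}w'_\alpha\eta^{-|\alpha|}e_\alpha(v).$$
Since $\bar K$ acts as $K$ on $e_\alpha(x)$ for $\alpha\ne0$, this vector has norm $O(\rho\,j_i(K)^{1/2})$.

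Completing $h/|h|$ to an orthonormal basis of $O_v^q$ gives
$$|\omega\wedge\Omega(v)|\le|\omega|\,|\Omega(v)|\operatorname{dist}(h/|h|,W_x).$$
Finally, $|\Omega(v)|\lesssim1$ for $|v|\le R$. □

Lemma 4.3 lets $v$ vary while $x$ stays fixed, whereas a dynamical system supplies only one $v$ for each $x$. Assumption 3.1 bridges this gap in the proof of our main result.

*Theorem 4.5: (Divergence of NREDMD):* Let Assumptions 3.1 and 3.2 hold. Let $m$ be admissible, and suppose that $d_p<s_m$ for some $p\ge m$. Then there is $c\in(0,1]$ such that, whenever $\sigma\le c\eta^{m+1}$, every solution of (2) satisfies
$$\|K\|\ge c\,\eta^k\sigma^{-(p+1-m)}.\tag{7}$$

*Proof.* Take $q=m$ and $\sigma\le\eta$. We first prove that every matrix $K$ satisfies
$$\rho\,J(K)^{1/2}\gtrsim1.\tag{8}$$

Let $r=\max_x\dim W_x$, so that $1\le r\le d_p<s_m$. Choose $r$ of the vectors $e_\alpha(x)\bar KZ_x$, $|\alpha|\le p$, that are independent for some $x$. Let $\omega(x)$ be their exterior product, multiplied by a constant so that $\max_{|x|\le R}|\omega(x)|=1$. Wherever $\omega(x)\ne0$, the chosen vectors form a basis of $W_x$.

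The vector-valued polynomial
$$P(x,v)=\omega(x)\wedge\Omega(v)$$
has degree at most $3k|\Lambda|$. By Lemma 4.4, $|P(x_i,v_i)|\lesssim\rho\,j_i(K)^{1/2}$; this is trivial if $\omega(x_i)=0$. Applying Assumption 3.1 to each coordinate of $P$ yields
$$\max_{|x|,|v|\le R}|P(x,v)|\lesssim\rho\,J(K)^{1/2}.$$

Now let $\omega_0$ be any decomposable $r$-vector of unit norm. Since $r<s_m$, Lemma 4.3 shows that
$$\max_{|v|\le R}|\omega_0\wedge\Omega(v)|>0.$$
The set of such $\omega_0$ is compact, and $r$ takes finitely many values. The maximum is therefore bounded below by a constant independent of $K$. Choosing $\omega_0=\omega(x_0)$ with $|x_0|\le R$ and $|\omega(x_0)|=1$ proves (8).

If $K$ is a solution, (5) and Lemma 4.2 give $J(K)^{1/2}\lesssim\sigma^{-m}$. Substituting in (8),
$$\frac{\sigma}{\eta^{m+1}}+\|K\|\frac{\sigma^{p+1-m}}{\eta^k}\gtrsim1.$$
For small enough $c$, the condition $\sigma\le c\eta^{m+1}$ implies $\sigma\le\eta$ and makes the first term at most half of the lower bound. This proves (7). □

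Divergence affects prediction as well. By Assumption 3.1, the root mean square of $|D(y_i)-D(x_i)K|$ is at least $\sqrt\gamma\,\|K\|-O(1)$. By comparison, ordinary EDMD on a fixed set of such snapshots converges to its noise-free value as $\sigma\to0$.

*Corollary 4.6: (Standard Dictionaries):* Let Assumptions 3.1 and 3.2 hold.

(i) Take the total-degree dictionary with $n\ge2$, $k\ge3$ and $(n,k)$ not in (1). Let $m$ be the least positive integer with
$$2\binom{n+k-m}{n}\le\binom{n+k}{n}+1.\tag{9}$$
Then $k>2m$, and every solution satisfies $\|K\|\ge c\,\eta^k\sigma^{-(k-2m)}$ for $\sigma\le c\eta^{m+1}$. If $n\ge k$, then $m=1$.

(ii) Take the tensor-product dictionary with $n\ge4$ and $\kappa\ge1$, or with $n\ge2$ and $\kappa\ge5$. Let $m=\lceil(\kappa+1)/2\rceil$. Then every solution satisfies $\|K\|\ge c\,\eta^k/\sigma$ for $\sigma\le c\eta^{m+1}$.

*Proof.* (i) Here $d_j=\binom{n+j}{n}$ for $j\le k$. By (9), the polynomial
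$$\pi(\alpha)=\prod_{j=k-m+1}^k\Big(1-\frac{|\alpha|}{j}\Big)$$
shows that $m$ is admissible. Since $s_m=d_{k-m}$, Theorem 4.5 applies with $p=k-m-1$, provided $k>2m$.

For this it suffices that $d_k\ge2d_b$, where $b=\lfloor k/2\rfloor+1$. The ratio $d_k/d_b=\prod_{j=b+1}^k(1+n/j)$ increases with $n$. At $(n,k)=(3,3),(4,4),(2,5),(3,6)$, it equals $20/10$, $70/35$, $21/10$, $84/35$, respectively. For $n=2$ and $k\ge7$, it is at least $2$ because
$$(k+1)(k+2)\ge2(k/2+2)(k/2+3).$$
These cases cover all the stated pairs. Finally, $d_k/d_{k-1}=1+n/k\ge2$ if $n\ge k$.

(ii) Put $t=\kappa+1$. The polynomial $\prod_{j=1}^m(1-\alpha_1/j)$ shows that $m$ is admissible. We have $d_m=\binom{n+m}{n}$. The inequality $\prod_j(1-\beta_j/t)\ge1-|\beta|/t$ gives $s_m\ge\lfloor t/2\rfloor t^{n-1}$. So Theorem 4.5 applies with $p=m$ if
$$\binom{n+m}{n}<\lfloor t/2\rfloor\,t^{n-1}.$$
This inequality persists when $n$ increases, because $1+m/(n+1)\le t$. For $n=2$ and $t\ge6$, it follows from $(t+3)(t+5)/8<t(t-1)/2$. For $n=4$ and $t=2,3,4,5$, it reads $5<8$, $15<27$, $15<128$, $35<250$. □

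*Remark 4.7: (Including the Constant Function):* If the constant function is included and left uncorrected, the model becomes $D(y)=D(x)K+b$. Replace $\bar K$ by $\left[\begin{smallmatrix}1&b\\0&K\end{smallmatrix}\right]$. The lower bound uses only that $\bar K$ preserves the first coordinate and acts as $K$ on vectors whose first coordinate is zero. The upper bound holds with $b=0$. Hence Theorem 4.5 and Corollary 4.6 are unchanged. □

*Remark 4.8: (Weights Computed from Noisy States):* In [1, Remark 4.7], biases and covariances are evaluated at the measured states. This gives problem (2) with base points $(\tilde x_i,\tilde y_i)$ and with $\nu_i$ replaced by minus the estimated bias. That bias has coefficients $\sigma^{|\alpha|}\mathbb E[\xi^\alpha]$, so Assumption 3.2 holds by (4).

The new base points satisfy Assumption 3.1 with constants $2R,\gamma/2$ once $(\sigma/\eta)\max_i(|\xi_i|+|\xi_i'|)$ is small. Theorem 4.5 therefore applies to this version too. It does so uniformly in $N$ for bounded noise, and for fixed $N,\eta$ and sufficiently small $\sigma$ in general. □

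## V. COLLAPSE TO LINEAR MODELS

We now take the total-degree dictionary and put $a=\lceil k/2\rceil$. For even $k$, we identify the possible invertible limits of NREDMD. This treats quadratic dictionaries and the last three pairs in (1).

Let $S^j$ be the space of real forms of degree $j$ in $u_0,\dots,u_n$. Write $u=(u_1,\dots,u_n)$ and $\ell_x=u_0+x\cdot u$. Identify $\mathbb R^{|\Lambda|}$ linearly with $S^k$ by $\Psi(x)\leftrightarrow\ell_x^k$. The first coordinate is then the coefficient of $u_0^k$. The vector $e_\alpha(x)$ is a fixed positive multiple of $\ell_x^{k-|\alpha|}u^\alpha$, so
$$O_x^q=\ell_x^{k-q}S^q.$$

*Lemma 5.1: (Cost of a Linear Model):* For a fixed invertible matrix $A'$,
$$j_i(K_{A'})^{1/2}\lesssim\sum_{j=1}^a\Big(\frac{|y_i-A'x_i|}{\sigma}\Big)^j,\tag{10}$$
with a constant that may depend on $A'$.

*Proof.* We drop the index $i$. The matrix $\bar K_{A'}$ acts on forms by the linear substitution $\ell_x\mapsto\ell_{A'x}$. Put $\delta=y-A'x$. The substitution sends
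$$\ell_x^a\big(\ell_x+(A'^{-1}\delta)\cdot u\big)^{k-a}\quad\text{to}\quad(\ell_y-\delta\cdot u)^a\ell_y^{k-a}.$$
These forms differ from $\ell_x^k$ and $\ell_y^k$, respectively, by corrections of orders $1,\dots,a$. The coefficients of order $j$ are $O(|\delta|^j)$. Now apply (4). □

*Lemma 5.2: (The Equality Case of Lemma 4.3):* Let $n\ge2$ and $k=2a$. Suppose $W\subset S^k$ has dimension $d_a$ and meets every $O_v^a$ nontrivially. Then $W=gS^a$ for some $g\in S^a$.

*Proof.* Lemma 4.3 gives a polynomial map $w(v)=\ell_v^ah(v)$ with $h(v)\in S^a$. Since $|\beta|\le a$ in that lemma, the $d_a$ derivatives $\partial^\alpha w(v)$, $|\alpha|\le a$, form a basis of $W$ for generic $v$. On the hyperplane $\ell_v=0$, each of them is a polynomial multiple of $h(v)$. The same is then true of every element of $W$.

Let $g$ be the greatest common divisor of $W$. Choose nonzero $f_1,f_2\in W$ with greatest common divisor $g$. This is possible because, once $f_1$ is fixed, $f_2$ need only avoid finitely many proper subspaces.

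The common zero set of $f_1/g$ and $f_2/g$ in $\mathbb{CP}^n$ has dimension $n-2\ge0$. For generic $v$, the hyperplane $\ell_v=0$ contains none of its components. The restrictions of $f_1/g$ and $f_2/g$ to that hyperplane are then coprime. Also, for generic $v$ the restriction of $f_1$ is nonzero, and hence so is that of $h(v)$.

It follows that the restriction of $h(v)$ divides that of $g$, so $\deg g\ge a$. Since $W\subset gS^{k-\deg g}$ has dimension $d_a$, we must have $\deg g=a$ and $W=gS^a$. □

*Theorem 5.3: (Invertible Limits Are Linear Models):* Take the total-degree dictionary with $n\ge2$ and even $k$, and fix $A,\eta$. Consider problems with $\sigma_t\to0$ that satisfy Assumptions 3.1 and 3.2 with common constants. The snapshots and their number may vary with $t$. If solutions $K_t$ converge to an invertible matrix $K$, then $K=K_{A'}$ for some matrix $A'$.

*Proof.* Since $\eta$ is fixed, we may change $R,\gamma$ and assume that $A=0$ and $\eta=1$. Then $Z_x=I$ and $v_i=y_i$.

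Lemma 5.1 with $A'=I$, together with (5), gives $J(K_t)^{1/2}\lesssim\sigma_t^{-a}$. Apply Lemma 4.4 with $p=q=a$. The polynomial
$$\Big(\bigwedge_{|\alpha|\le a}e_\alpha(x)\bar K_t\Big)\wedge\Omega(v)$$
has root mean square $O(\sigma_t)$ over the snapshots. By Assumption 3.1, its coefficients tend to zero.

Let $M$ denote the action of $\bar K$ on $S^k$. It is invertible, and we have just shown that $M(O_x^a)$ meets $O_v^a$ nontrivially for all $x,v$. By Lemma 5.2, there are forms $g_x\in S^a$ with
$$M(\ell_x^aS^a)=g_xS^a.$$

Define an invertible linear map $G$ on $S^a$ by $M(u_0^ah)=g_0G(h)$. For $x\ne x'$, the intersection $O_x^a\cap O_{x'}^a$ is the line spanned by $\ell_x^a\ell_{x'}^a$. Its image under $M$ contains $g_xg_{x'}$. Therefore $M(\ell_x^a\ell_{x'}^a)$ is proportional to $g_xg_{x'}$. Taking $x'=0$ shows that $g_x$ is proportional to $G(\ell_x^a)$ for $x\ne0$.

Consequently,
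$$M(\ell^a\ell'^a)\quad\text{and}\quad G(\ell^a)G(\ell'^a)$$
are proportional on a Zariski dense set of pairs of linear forms, and hence for all complex pairs. Both expressions have bidegree $(a,a)$ in $(\ell,\ell')$, and neither vanishes when $\ell,\ell'\ne0$. Their ratio is a holomorphic function on $\mathbb{CP}^n\times\mathbb{CP}^n$, so it is a nonzero constant $\lambda$. Powers of linear forms span $S^a$, which gives
$$M(hh')=\lambda\,G(h)G(h')\qquad\text{for all }h,h'\in S^a.\tag{11}$$

Fix $x$ and put $h_j=G(\ell_x^{a-j}u_1^j)$ for $0\le j\le a$. By (11), $h_{j-1}h_{j+1}=h_j^2$ for $0<j<a$, so $h_a=h_0(h_1/h_0)^a$. The ratio $h_1/h_0$ is nonconstant because $G$ is injective. Its denominator $f$ in lowest terms thus has positive degree, and $f^a$ divides $h_0$. Since $h_0$ has degree $a$, the form $f$ is linear and $h_0$ is proportional to $f^a$.

By (11), $M(\ell_x^k)$ is proportional to $f^k$. Its coefficient of $u_0^k$ is $1$, so it equals $\ell_{\phi(x)}^k$ for some $\phi(x)\in\mathbb R^n$. Equivalently,
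$$D(x)K=D(\phi(x)).$$
Each component $\phi_j$ and its power $\phi_j^k$ are entries of $D(x)K$. Both are therefore polynomials of degree at most $k$ that vanish at $0$. This forces $\phi$ to be linear. □

## VI. NEARLY LINEAR SYSTEMS

We finish by comparing NREDMD with the pooled method near an exactly invariant model.

*Proposition 6.1: (Accuracy of the Two Methods):* Take the total-degree dictionary, let $A$ be invertible, and let Assumptions 3.1 and 3.2 hold. Every pooled solution $K_{\rm pool}$ and every NREDMD solution $K$ satisfy
$$\|K_{\rm pool}-K_A\|\lesssim\sigma+\eta,\tag{12}$$
$$\|K-K_A\|\lesssim\sigma+\sigma(\eta/\sigma)^{\lceil k/2\rceil}.\tag{13}$$
Each bound holds when its right-hand side is below a fixed positive constant.

*Proof.* Suppose that rows $z_i+[w_i,w_i']$ lie in $L_K$ and that the corrections have Euclidean root mean square at most $\varepsilon\le\sqrt\gamma/2$. Since $D(y_i)=D(x_i)K_A+O(\eta)$,
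$$(D(x_i)+w_i)(K-K_A)=w_i'-w_iK_A+O(\eta).$$
The matrix with rows $N^{-1/2}(D(x_i)+w_i)$ has smallest singular value at least $\sqrt\gamma/2$. Hence
$$\|K-K_A\|\lesssim\varepsilon+\eta.\tag{14}$$

For NREDMD, (5) and (10) give $J(K)^{1/2}\lesssim1+(\eta/\sigma)^a$. By (4), we may take $\varepsilon\lesssim\sigma J(K)^{1/2}$. Since $\eta\le\sigma+\sigma(\eta/\sigma)^a$, (13) follows.

For the pooled method, let $f(x)=D(x)b$ for a column vector $b$. The factorization in Lemma 4.1 gives
$$\sigma^2|\nabla f(x_i)|^2\lesssim b^TC_i^Xb\lesssim\sigma^2|b|^2.$$
As $f$ has no constant term, Assumption 3.1 gives $N^{-1}\sum_i|\nabla f(x_i)|^2\gtrsim|b|^2$. The same holds at the points $Ax_i$, and therefore at the points $y_i$ when $\eta$ is small. Thus $N^{-1}\sum_iC_i\asymp\sigma^2I$.

The $\nu_i$ have Euclidean root mean square $O(\sigma)$, so the pooled cost of $K_A$ is $O((1+\eta/\sigma)^2)$. Every pooled solution therefore admits corrections with $\varepsilon\lesssim\sigma+\eta$. Now (14) gives (12). □

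Both examples below apply to system (3) with $A$ invertible, sampled as in Remark 3.3.

*Example 6.2 (Quadratic Dictionary):* Let $k=2$ and $n\ge2$, and fix a sufficiently small $\eta$. By (13), the solutions stay within $O(\eta)$ of the invertible matrix $K_A$ as $\sigma\to0$. By Theorem 5.3, all their limit points represent linear systems. In particular, every quadratic coefficient of the fitted state predictor tends to zero, whatever the quadratic part of the least squares fit of $T$.

*Example 6.3 (A Sharp Threshold for the Quartic Dictionary):* Let $k=4$ and $n\ge4$. Proposition 6.1 and Corollary 4.6 give constants $c,C>0$ such that, for small $\sigma$, every NREDMD solution satisfies
$$\|K-K_A\|\le C\Big(\sigma+\frac{\eta^2}{\sigma}\Big)\qquad\text{if }\eta^2\le c\sigma,$$
$$\|K\|\ge c\Big(\frac{\eta^2}{\sigma}\Big)^2\qquad\text{if }\eta^2\ge C\sigma.$$
As $\sigma,\eta\to0$, NREDMD converges to $K_A$ if $\eta/\sqrt\sigma\to0$ and diverges if $\eta/\sqrt\sigma\to\infty$. The pooled estimate converges to $K_A$ in both regimes.

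Fixing a small $\eta$ and then a sufficiently small $\sigma$ separates the two sets of solutions by any prescribed distance, for all large $N$. The agreement of the two unconstrained problems described in [1, Remark 5.5] therefore fails for these systems. The simulations in [1] use the pooled problem and are not affected by our divergence result.

## VII. CONCLUSIONS

For the standard dictionaries in Corollary 4.6, NREDMD diverges on generic snapshots as the noise vanishes. For the total-degree dictionaries there, this happens arbitrarily close to an exactly invariant model, so the consistency theorem of [1] has no extension to approximate invariance that is uniform in the noise level. For even total degree and at least two states, invertible limits describe only linear dynamics. Near invertible linear systems, pooling the covariances prevents divergence.

Our negative results do not cover scalar systems, the planar cubic dictionary, or systems whose graphs satisfy a polynomial equation of low degree. We do not claim that the divergence exponents are optimal, and we have established the sharp tolerance threshold only for quartic dictionaries with $n\ge4$.
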